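# A Short Proof of Fisher Consistency for Dynamic Treatment Regimens Subject to Stagewise Risk Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wang, Fu and Zeng learn dynamic treatment regimens under stagewise risk limits by minimizing a hinge loss subject to a shifted ramp constraint. Their main theorem is the Fisher consistency of this procedure. We give a short proof under a weaker distributional condition. If the ramp is read as a treatment probability, the nonconvex surrogate problem reduces to the Neyman–Pearson problem. A telescoping sum then treats any number of stages. The same reduction shortens the proof of the finite-sample error bounds. For several stages, the claims of global optimality and of convergence in value rest on an identity that the original paper infers from its acute risk assumption. We prove both claims from that identity. We also show by example that the identity does not follow from acute risk, and that both claims are false as stated without it.

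**Keywords:** Dynamic treatment regimens, Benefit-risk tradeoff, Fisher consistency, Neyman–Pearson lemma, Ramp loss.

## 1 Introduction

In precision medicine, a dynamic treatment regimen (DTR) selects each treatment from what is known about the patient so far. Outcome weighted learning estimates such regimens by solving weighted classification problems backward in time (Zhao et al., 2012, 2015). The more effective treatment is often the more dangerous one, as with intensive insulin therapy and hypoglycemia. It is then natural to maximize the expected reward subject to a limit on the expected harm.

For one stage, the best rule thresholds the ratio of added benefit to added risk. This fact goes back to Neyman and Pearson (1933). Versions for treatment allocation appear in Bhattacharya and Dupas (2012), Luedtke and van der Laan (2016), Wang et al. (2018) and Kalashnov et al. (2026). Wang et al. (2018) also proposed to learn the rule with a hinge objective and a shifted ramp constraint. Liu et al. (2024a), hereafter LWFZ, extended the method to several stages under the name benefit-risk DTRs (BR-DTRs). They stated a Fisher consistency theorem and non-asymptotic error bounds, and theirs are the only proofs of these results that we know.

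The consistency proof of LWFZ quotes the optimal rule from Wang et al. (2018) and then solves the surrogate problem separately. It truncates the decision function, treats the region where benefit and safety agree, shows by perturbation that the constraint binds, and compares a Lagrangian at five breakpoints. Their error bounds use seven further lemmas and four propositions.

This paper makes two contributions. The first is a simpler proof. The ramp lies above its chord, and this makes the surrogate problem equivalent to the linear problem over randomized rules. One Neyman–Pearson identity therefore solves the original and surrogate problems together and determines the sign of every solution. The second is a correction: for two or more stages, the conclusions about the value of the whole regimen need a hypothesis that acute risk does not supply.

Several ingredients are borrowed. Goh et al. (2016), following Cotter et al. (2013), read a ramp loss as the error of a randomized classifier. The linearity of the hinge loss on $[-1,1]$ is standard and is used for constrained policy classes by Kitagawa et al. (2021). The telescoping sum is that of Kakade and Langford (2002) and Murphy (2005). The formula for the surrogate minimizer is due to LWFZ. That constraints can defeat backward induction is known in other settings (Haviv, 1996; Sakaguchi, 2021).

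Section 2 describes the method and states the consistency theorem, and Section 3 states the error bounds. Section 4 gives the counterexample and Section 5 concludes. Both theorems are proved in Appendix A. Equations (1)–(4) and Theorems 2 and 5 carry the numbers of their counterparts in LWFZ.

## 2 Method

### 2.1 DTRs under stagewise risk constraints

At stage $t=1,\dots,T$ we observe features $H_t$, a treatment $A_t\in\{-1,1\}$, a reward $Y_t$ with $|Y_t|\le M$, and a risk $R_t\in[0,M]$. Both treatments have known probability at least $c_1>0$ given $H_t$, and we write $p_t=p(A_t\mid H_t)$. The features $H_{t+1}$ include $H_t$. Given $H_t$, the variables of stages $t,\dots,T$ are independent of those of earlier stages. This is automatic when $H_t$ is the full history, as in the proofs of LWFZ.

A regimen $f=(f_1,\dots,f_T)$ of measurable real functions assigns treatment $\operatorname{sign}f_t(H_t)$, where $\operatorname{sign}0=-1$. Put $I_t(f_t)=\mathbb I\{A_t=\operatorname{sign}f_t(H_t)\}$ and

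$$
E^f[X]=E\Big[X\prod_{t=1}^T\frac{I_t(f_t)}{p_t}\Big],\qquad
\mathcal V(f)=E^f\Big[\sum_{t=1}^TY_t\Big],\qquad
\mathcal R_t(f_t)=E\Big[\frac{R_tI_t(f_t)}{p_t}\Big].
$$

Under stable unit treatment values and no unmeasured confounding, $E^f$ is the expectation when everyone follows $f$. The clinical problem is to maximize $\mathcal V(f)$ subject to $E^f[R_t]\le\tau_t$ for all $t$.

LWFZ also assume *acute risk*: the potential risks satisfy $R_t(a_1,\dots,a_t)=R_t(a_t)$. From this they infer

$$
E^f[R_t]=\mathcal R_t(f_t)\quad\text{for all }f\text{ and }t, \tag{1}
$$

which turns the clinical problem into

$$
\max_f\ \mathcal V(f)\quad\text{subject to}\quad \mathcal R_t(f_t)\le\tau_t,\quad t=1,\dots,T. \tag{2}
$$

Let $U_{T+1}=0$ and $U_t(H_t;f)=E[(\sum_{j\ge t}Y_j)\prod_{j\ge t}I_j(f_j)/p_j\mid H_t]$. Backward induction selects, for $t=T,\dots,1$,

$$
g_t^*\in\operatorname*{arg\,max}_{g:\ \mathcal R_t(g)\le\tau_t}E\Big[\frac{Q_tI_t(g)}{p_t}\Big],\qquad Q_t=Y_t+U_{t+1}(H_{t+1};g^*). \tag{3}
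$$

**Remark 1.** Identity (1) is trivial for $T=1$. For $T\ge2$ it does not follow from acute risk, because earlier treatments affect $H_t$ and hence the treatment that $f_t$ assigns. We therefore state (1) as a hypothesis wherever it is used.

### 2.2 Surrogate loss and Fisher consistency

For $0<\eta\le1$, the weighted hinge loss and the shifted ramp are

$$
\ell(w,x)=(|w|-wx)_+,\qquad \psi(x,\eta)=\min\{1,(1+x/\eta)_+\}.
$$

For $w\ge0$ we have $\ell(w,x)=w(1-x)_+$. For $w<0$ the definition flips the signs of weight and treatment, as LWFZ do in their proof and their algorithm. The surrogate recursion is

$$
\begin{aligned}
f_t^*\in\operatorname*{arg\,min}_g\ &E\big[\ell\big(Y_t+U_{t+1}(H_{t+1};f^*),\,A_tg(H_t)\big)/p_t\big]\\
\text{subject to }\ &E\big[R_t\,\psi(A_tg(H_t),\eta_t)/p_t\big]\le\tau_t.
\end{aligned} \tag{4}
$$

For a stage-$t$ outcome $X$, let $m_X(h,a)=E[X\mid H_t=h,A_t=a]$ and $\delta_X(h)=m_X(h,1)-m_X(h,-1)$. The risks of the safest rule and of the most rewarding rule are

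$$
\tau_{t,\min}=E\big[\min_a m_{R_t}(H_t,a)\big],\qquad
\tau_{t,\max}=E\big[m_{R_t}(H_t,\operatorname{sign}\delta_{Q_t}(H_t))\big].
$$

**Theorem 2.** *For each $t$, let $\eta_t\in(0,1]$ and $\tau_{t,\min}<\tau_t<\tau_{t,\max}$, and suppose that*

$$
P\{\delta_{Q_t}(H_t)=\gamma\,\delta_{R_t}(H_t)\}=0\quad\text{for every }\gamma\ge0. \tag{5}
$$

*(a) Recursions (3) and (4) have solutions. There are constants $\gamma_t>0$ such that all solutions satisfy $\mathcal R_t(f_t^*)=\tau_t$ and*

$$
\operatorname{sign}f_t^*=\operatorname{sign}g_t^*=\operatorname{sign}(\delta_{Q_t}-\gamma_t\delta_{R_t})\quad\text{almost surely.}
$$

*(b) For any regimen $f$, let $f^{(t)}$ be $f$ with $f_t$ replaced by $f_t^*$. Then*

$$
\mathcal V(f^*)-\mathcal V(f)\ge\sum_{t=1}^T\gamma_t\big(E^{f^{(t)}}[R_t]-E^f[R_t]\big).
$$

*(c) If (1) holds, then $f^*$ solves (2).*

**Remark 3.** LWFZ assume that $\delta_{Q_t}\delta_{R_t}\ne0$ almost surely and that $\delta_{Q_t}/\delta_{R_t}$ has a continuous density. These conditions imply (5). Parts (a) and (c) give the two conclusions of their Theorem 2, and their proof of the second also invokes (1). If only acute risk is assumed, the second conclusion is false (Proposition 7).

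**Remark 4.** Identity (1) is restrictive. When $\delta_{R_t}\neq0$ almost surely, it forces the law of $H_t$ to be the same under all regimens (Section A.2.4). Part (b) gives optimality under less. If $E^{f^{(t)}}[R_t]=\tau_t$ for all $f$ and $t$, then $f^*$ solves the clinical problem. This holds, for example, when $m_{R_t}$ and $\operatorname{sign}f_t^*$ depend on $H_t$ only through $H_1$.

The proof is in Section A.1 and uses no outside result.

### 2.3 Estimating BR-DTRs using empirical data

Let $\mathbb P_n$ denote the average over $n$ independent, identically distributed patients. Let $\mathcal G_t$ be the reproducing kernel Hilbert space (RKHS) of the kernel $\exp(-\sigma_t^2\|h-h'\|^2)$. For $t=T,\dots,1$, the estimator is

$$
\begin{aligned}
\hat f_t\in\operatorname*{arg\,min}_{g\in\mathcal G_t}\ &\mathbb P_n\big[\ell(Y_t+N_t,\,A_tg(H_t))/p_t\big]+\lambda_t\|g\|_{\mathcal G_t}^2\\
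\text{subject to }\ &\mathbb P_n\big[R_t\,\psi(A_tg(H_t),\eta_t)/p_t\big]\le\tau_t,
\end{aligned} \tag{6}
$$

with $\hat f_t=0$ if no function is feasible.

In LWFZ, $N_{it}=\hat Q_{i,t+1}-\mu_t(H_{it})$. Here $\hat Q_{i,t+1}$ is an augmented inverse probability weighted estimate of patient $i$'s later rewards under $\hat f_{t+1},\dots,\hat f_T$. The nuisance functions, including $\mu_t$, are fixed, and we take them to be bounded. We use only two properties of $N_{it}$. It is a function of $H_{it}$ and of the sample's data from stages after $t$, and $|N_{it}|\le M$ after enlarging $M$.

## 3 Theoretical Properties

Suppose that $H_t$ takes values in a compact set $\mathcal H_t\subset\mathbb R^{d_t}$, normalized as in LWFZ to lie in the unit ball. Let $f^*_{t,\tau'}$ solve stage $t$ of (4) with limit $\tau'$. For $a,a'\in\{-1,1\}$, call

$$
\{h\in\mathcal H_t:\ a\,\delta_{Q_t}(h)>0,\ a'f^*_{t,\tau'}(h)>0\}
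$$

a *cell*. If $h$ lies in a cell, let $\Delta_{t,\tau'}(h)$ be its distance to the rest of $\mathcal H_t$. Otherwise let $\Delta_{t,\tau'}(h)=0$. The following condition is Assumption 5 of LWFZ.

**Assumption (geometric noise).** There are $\delta_{0,t},K_t,\alpha_t>0$ such that $[\tau_t-2\delta_{0,t},\tau_t+2\delta_{0,t}]\subset(\tau_{t,\min},\tau_{t,\max})$ and, for every $\tau'$ in this closed interval and every $u>0$,

$$
E\exp\{-\Delta_{t,\tau'}(H_t)^2/u\}\le K_tu^{\alpha_td_t/2}.
$$

Fix $\nu_t\in(0,2)$ and $\theta_t>0$. For $\lambda_t,\eta_t\in(0,1]$, $\sigma_t\ge1$ and $\delta_t>0$, all of which may depend on $n$, put

$$
\begin{aligned}
\kappa_t&=\sigma_t^{(1-\nu_t/2)(1+\theta_t)d_t/2},\\
\xi_t&=n^{-1/2}\kappa_t\{M/(c_1\lambda_t)+\sigma_t^{d_t}\}^{\nu_t/4}\eta_t^{-\nu_t/2},\\
e_t&=n^{-1/2}\lambda_t^{-1/2}\kappa_t+\lambda_t\sigma_t^{d_t}+\sigma_t^{-\alpha_td_t}\eta_t^{-1}+\eta_t+\delta_t,\\
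\beta_t&=\exp\{-n\delta_t^2c_1^2/(2M^2)\}+\exp(-\kappa_t^2).
\end{aligned}
$$

**Theorem 5.** *Assume the conditions of Theorem 2, the geometric noise condition, and $\delta_{R_t}(H_t)\ne0$ almost surely. There are constants $C_t$, depending only on $(\alpha_t,K_t,d_t,\nu_t,\theta_t,c_1,M)$, and $C_t'$, depending also on $\delta_{0,t}$, with the following property. Suppose that for all $t$,*

$$
\delta_t+C_t\big(\sigma_t^{-\alpha_td_t}\eta_t^{-1}+\xi_t\big)\le2\delta_{0,t}. \tag{7}
$$

*(a) For each $t$, with probability at least $1-\beta_t$, we have $\mathcal R_t(\hat f_t)\le\tau_t+\delta_t+C_t\xi_t$.*

*(b) If (1) holds, in particular if $T=1$, then with probability at least $1-\sum_t\beta_t$,*

$$
|\mathcal V(\hat f)-\mathcal V(g^*)|\le\sum_{t=1}^TC_t'e_t.
$$

**Remark 6.** The terms $e_t$ are those of Theorem 5 of LWFZ, and $\beta_t$ is smaller than their failure probability. In two details we follow the version in their Section A.2 rather than their main text. First, $C_t'$ may depend on $\delta_{0,t}$. Second, $\xi_t$ keeps the factor $\{M/(c_1\lambda_t)+\sigma_t^{d_t}\}^{\nu_t/4}$, which their main text shortens to $\lambda_t^{-\nu_t/4}$. The two factors have the same order when $\lambda_t\sigma_t^{d_t}\le1$, and outside that range the value bound is trivial.

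## 4 A Two-Stage Example

We now show that (1) cannot be replaced by acute risk in Theorem 2(c) or Theorem 5(b).

Let $X$ have density $6x(1-x)$ on $[0,1]$, let $A_1,A_2$ be fair signs, and let $\zeta$ be uniform on $[0,1]$, all independent. Write $J_t=\mathbb I(A_t=1)$, and call a patient *treated* at stage $t$ if $J_t=1$. For $s\in\{-1,1\}$ and $0<\epsilon\le1/10$, set

$$
R_t=1+J_t,\qquad Y_1=J_1(2+X),\qquad Y_2=J_2\{1+\epsilon(X+sA_1)\}+\zeta.
$$

Take $H_1=X$, $H_2=(X,A_1,Y_1,R_1)$, $\tau_1=7/4$ and $\tau_2=3/2$.

**Proposition 7.** *This model satisfies Assumptions 1–5 and the conditions of Theorem 2 of LWFZ, with constants independent of $s$ and $\epsilon$. Nevertheless:*

*(a) For $s=1$, we have $E^{f^*}[R_2]=7/4>\tau_2$. Thus (1) fails, and $f^*$ violates the clinical constraint.*

*(b) For $s=-1$, the regimen $f^*$ solves neither (2) nor the clinical problem.*

*(c) Let $\epsilon=1/(10n)$. For any estimator $\hat f$ based on $n$ patients, there is an $s$ for which $|\mathcal V(\hat f)-\mathcal V(g^*)|\ge1/8$ with probability at least $0.45$.*

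**Proof.** The trial is sequentially randomized and its risks are acute. We have $\delta_{R_t}=1$ and $\delta_{Q_2}=1+\epsilon(X+sA_1)\in[0.9,1.2]$. By Theorem 2(a), $g_2^*$ treats the half of the trial population with the largest $\delta_{Q_2}$. That half is $\{A_1=s\}$. Hence

$$
\delta_{Q_1}=2+X+s\{1+\epsilon(X+1)\}.
$$

This is a positive, increasing affine function of $X$, so $g_1^*$ treats the three quarters of patients with the largest $X$. Both ratios $\delta_{Q_t}/\delta_{R_t}$ have continuous densities, and $(\tau_{t,\min},\tau_{t,\max})=(1,2)$.

For the geometric noise condition, let $\mathcal H_t$ be the support of $H_t$ and take $\delta_{0,t}=1/10$. At any limit $\tau'$, the optimal rule thresholds $X$ at some $x\in[0,1]$, which at stage 2 may depend on $A_1$. Points with different values of $A_1$ are at distance at least 2, so $\Delta_{t,\tau'}\ge|X-x|$. The density of $X$ is at most $3/2$, and therefore $E\exp(-\Delta_{t,\tau'}^2/u)\le3\sqrt u$. Thus $\alpha_t=1/d_t$ works. Rescaling into the unit ball changes $K_t$ by a fixed factor.

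(a) Under $g^*$, the fraction treated at stage 2 is $3/4$ if $s=1$ and $1/4$ if $s=-1$. Since $f^*$ and $g^*$ have the same signs, (a) follows.

(b) Replace $g_2^*$ by $X-1/2$. This rule treats half of the patients whatever happens at stage 1, so the new regimen is feasible for both problems. It raises $E^f[Y_2-\zeta]$ from at most $1.2/4=0.3$ to at least $0.9/2=0.45$.

(c) We use Le Cam's two-point method and index the models by the sign of $s$. The first-stage rules and rewards agree, so

$$
\mathcal V_+(g_+^*)-\mathcal V_-(g_-^*)\ge0.75-0.3=0.45.
$$

Every fixed regimen has $|\mathcal V_+(f)-\mathcal V_-(f)|\le2\epsilon\le0.2$. Its absolute errors in the two models therefore sum to at least $1/4$.

Let $\mathcal E$ be the event that $\hat f$ has error at least $1/8$ in model $+$. Outside $\mathcal E$, it has error at least $1/8$ in model $-$. The two laws of one observation have total variation distance $\epsilon$. Hence $P_+(\mathcal E)+P_-(\mathcal E^c)\ge1-n\epsilon=0.9$. ∎

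With $\sigma_t=\log n$, $\lambda_t=\sigma_t^{-d_t-1}$ and $\eta_t=\delta_t=\sigma_t^{-1/2}$, the tuning conditions of LWFZ hold for large $n$. Their value bound and its failure probability then tend to zero uniformly in $s$ and $\epsilon$, which contradicts (c).

## 5 Discussion

The hinge and shifted ramp losses reproduce backward induction exactly, for every number of stages and every shift in $(0,1]$. Whether backward induction finds the best regimen is a separate question. By Theorem 2(b), it does so when earlier treatments leave the expected risk of each optimal rule unchanged. Otherwise the stages may need to be optimized jointly. Liu et al. (2024b) use a Lagrangian for the related problem of a cumulative risk limit.

Proposition 7(c) rules out value bounds whose constants are uniform in the sense stated by LWFZ. It leaves open which rates hold without (1) when the constants may depend on the whole distribution.

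## Appendix A: Proofs of Theorem 2 and Theorem 5

Write $\bar x=\max\{-1,\min(x,1)\}$. When a single stage is considered, we omit the index $t$ and the argument $H$, and write $\psi(x)$ for $\psi(x,\eta)$.

### A.1 Proof of Theorem 2

#### A.1.1 Proof for one stage

Let $Q$ be any bounded outcome satisfying the hypotheses. Put

$$
b=\operatorname{sign}\delta_Q,\qquad q=|\delta_Q|,\qquad r=b\,\delta_R,\qquad m=m_R(H,-b)\ge0.
$$

Thus $b$ is the more rewarding treatment, and $q>0$ almost surely by (5). Consider a randomized rule that gives $b$ with probability $\pi=\pi(H)$. Up to an additive constant its reward is $G(\pi)$, and its risk is $\rho(\pi)$, where

$$
G(\pi)=E[q\pi],\qquad \rho(\pi)=E[m+r\pi].
$$

**Step 1: the original problem.** By (5) and dominated convergence, $\rho(\mathbb I\{q>\gamma r\})$ is continuous in $\gamma\ge0$. It equals $\tau_{\max}$ at $\gamma=0$ and tends to $\tau_{\min}$ as $\gamma\to\infty$. Choose $\gamma>0$ so that $\pi^*=\mathbb I\{q>\gamma r\}$ has risk $\tau$. For every $\pi$, the product $(q-\gamma r)(\pi^*-\pi)$ is nonnegative, so

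$$
G(\pi^*)-G(\pi)=E\big[|q-\gamma r|\,|\pi^*-\pi|\big]+\gamma\{\tau-\rho(\pi)\}.
$$

By (5), $\pi^*$ is the almost surely unique maximizer of $G$ subject to $\rho\le\tau$. It is deterministic and assigns $\operatorname{sign}(\delta_Q-\gamma\delta_R)$. This solves (3).

**Step 2: the surrogate problem.** For all real $w$ and $x$,

$$
\ell(w,x)\ge|w|-w\bar x,\qquad \bar x\le(1+\eta)\psi(x)-\eta,\qquad \psi(-x)\ge1-\psi(x). \tag{8}
$$

The first inequality is immediate and is an equality for $|x|\le1$. The second is clear outside $[-\eta,1]$. On that interval it says that the concave function $\psi$ lies above its chord. The third holds because one of $\psi(x)$ and $\psi(-x)$ equals 1. The last two are equalities at $x=-\eta$ and $x=1$.

Associate with $f$ the randomized rule $\pi_f=\psi(bf)$, and put $L_0=E[|Q|/p]+\eta E[q]$. Since $E[QA/p\mid H]=qb$, (8) gives

$$
\begin{aligned}
E[\ell(Q,Af)/p]&\ge E[|Q|/p]-E[qb\bar f]\ge L_0-(1+\eta)G(\pi_f),\\
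E[R\psi(Af)/p]&=E[(m+r)\psi(bf)+m\psi(-bf)]\ge\rho(\pi_f).
\end{aligned} \tag{9}
$$

If $f$ is feasible for (4), then $\rho(\pi_f)\le\tau$. By Step 1, the loss of $f$ is at least $L_0-(1+\eta)G(\pi^*)$. Now let

$$
f^\circ=b\{(1+\eta)\pi^*-\eta\}. \tag{10}
$$

Then $bf^\circ\in\{-\eta,1\}$ and $\pi_{f^\circ}=\pi^*$, so equality holds throughout (9). Hence $f^\circ$ is feasible and attains the lower bound.

Any minimizer $f^*$ must attain the same bound. It therefore has $\pi_{f^*}=\pi^*$ by Step 1. Since $q>0$, it also gives equality in the second inequality of (8) at $x=bf^*$, almost surely. Together these say that $\overline{f^*}=f^\circ$ almost surely. In particular, $\operatorname{sign}f^*=\operatorname{sign}g^*$.

#### A.1.2 Proof for any number of stages

The function $U_{t+1}$ depends on the later rules only through their signs. If $f^*$ and $g^*$ have the same signs after stage $t$, then (3) and (4) use the same outcome $Q_t$, and Section A.1.1 applies. Part (a) follows by backward induction.

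For (b), write $U_t=U_t(H_t;f^*)$, $a_t=\operatorname{sign}f_t(H_t)$ and $a_t^*=\operatorname{sign}f_t^*(H_t)$. Then $U_t=m_{Q_t}(H_t,a_t^*)$ and $\mathcal V(f^*)=E^f[U_1]$. Under $E^f$, the conditional law of $(Y_t,R_t,H_{t+1})$ given $H_t$ is the trial law given $H_t$ and $A_t=a_t$. By (a), $a_t^*$ maximizes $m_{Q_t}(H_t,\cdot)-\gamma_tm_{R_t}(H_t,\cdot)$. Therefore

$$
\begin{aligned}
\mathcal V(f^*)-\mathcal V(f)&=\sum_tE^f[U_t-Y_t-U_{t+1}]\\
&=\sum_tE^f[m_{Q_t}(H_t,a_t^*)-m_{Q_t}(H_t,a_t)]\\
&\ge\sum_t\gamma_tE^f[m_{R_t}(H_t,a_t^*)-m_{R_t}(H_t,a_t)]\\
&=\sum_t\gamma_t\big(E^{f^{(t)}}[R_t]-E^f[R_t]\big).
\end{aligned}
$$

Under (1), the last sum equals $\sum_t\gamma_t\{\tau_t-\mathcal R_t(f_t)\}$. This is nonnegative whenever $f$ is feasible for (2). Since $f^*$ is feasible by (a), part (c) follows. ∎

### A.2 Proof of Theorem 5

Like LWFZ, we compare $\hat f$ with a smoothed solution at a slightly smaller risk limit. Below, $C$ and $C'$ denote constants with the dependence allowed for $C_t$ and $C_t'$, respectively. They may change from line to line.

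#### A.2.1 Approximation error in RKHS

Let $f^\circ_{\tau'}$ be the function (10) for the limit $\tau'$. We use the version that is constant on each cell and zero elsewhere. The next lemma is the smoothing argument of Steinwart and Scovel (2007).

**Lemma 8.** *There are constants $C_0,C_*\ge1$, depending only on $(\alpha,K,d)$, such that whenever $|\tau'-\tau|\le2\delta_0$, some $\tilde f\in\mathcal G$ satisfies*

$$
|\tilde f|\le1,\qquad \|\tilde f\|_{\mathcal G}^2\le C_0\sigma^d,\qquad E|\tilde f-f^\circ_{\tau'}|\le C_*\sigma^{-\alpha d}.
$$

**Proof.** For $y\in\mathbb R^d$, let $\Pi y$ be the lexicographically first nearest point of $\mathcal H$. Put $F(y)=f^\circ_{\tau'}(\Pi y)\,\mathbb I(\|y\|\le2)$. With $Z$ standard normal in $\mathbb R^d$, define $\tilde f(h)=E\,F(h+Z/(2\sigma))$. Clearly $|\tilde f|\le1$.

Let $\varphi$ be the density of $Z/(2\sigma)$. For a constant $c_d>0$,

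$$
\int\varphi(y-h)\varphi(y-h')\,dy=c_d\sigma^d\exp(-\sigma^2\|h-h'\|^2).
$$

Thus $h\mapsto(c_d\sigma^d)^{-1/2}\varphi(\cdot-h)$ is a feature map of the kernel into $L_2(\mathbb R^d)$. It follows that $\|\tilde f\|_{\mathcal G}^2\le c_d\sigma^d\|F\|_2^2\le C_0\sigma^d$.

For $h\in\mathcal H$ we have $\|\Pi y-h\|\le2\|y-h\|$. Hence $F(y)=f^\circ_{\tau'}(h)$ whenever $2\|y-h\|<\min\{\Delta_{\tau'}(h),2\}$. Since $E\exp(\|Z\|^2/4)=2^{d/2}$, Markov's inequality gives

$$
|\tilde f(h)-f^\circ_{\tau'}(h)|\le2^{1+d/2}\big[\exp\{-\sigma^2\Delta_{\tau'}(h)^2/4\}+\exp(-\sigma^2)\big].
$$

Integrate, using the geometric noise condition with $u=4/\sigma^2$. ∎

#### A.2.2 Stochastic error

**Lemma 9.** *Let $O_1,\dots,O_n$ be independent, each including a point $h_i\in\mathcal H$. Let $F(o,x)$ be bounded in absolute value by $L$ and $(L/\eta)$-Lipschitz in $x$, with $0<\eta\le1$. For $B\ge1$, put*

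$$
S=\sup_{\|f\|_{\mathcal G}\le B}\Big|\frac1n\sum_i\big\{F(O_i,f(h_i))-E\,F(O_i,f(h_i))\big\}\Big|.
$$

*For all $\nu\in(0,2)$, $\theta>0$ and $x>0$, with $\kappa=\sigma^{(1-\nu/2)(1+\theta)d/2}$,*

$$
ES\le c_{\nu,\theta,d}\,L\,n^{-1/2}\kappa\,(B/\eta)^{\nu/2},\qquad P(S>ES+x)\le\exp\{-nx^2/(2L^2)\}.
$$

**Proof.** Theorem 2.1 of Steinwart and Scovel (2007) concerns the Gaussian RKHS with $\sigma\ge1$, here on the Euclidean unit ball. It states that the unit ball of this space has log covering number at most $c\,\kappa^2\varepsilon^{-\nu}$ at radius $\varepsilon$, in every empirical $L_2$ norm, with $c$ depending only on $(\nu,\theta,d)$. The class defining $S$ therefore has empirical covering numbers with $\log\mathcal N(\varepsilon)\le c\,\kappa^2\{LB/(\eta\varepsilon)\}^\nu$.

Symmetrization and Dudley's inequality (van der Vaart and Wellner, 1996, Sections 2.2–2.3) bound $ES$ by a universal multiple of

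$$
n^{-1/2}\Big\{L+E\int_0^{2L}\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon\Big\}.
$$

Integration gives the first claim. Changing one $O_i$ changes $S$ by at most $2L/n$, so the second is the bounded differences inequality (McDiarmid, 1989). ∎

#### A.2.3 Proof of the risk bound

Fix a stage and let $B^2=4M/(c_1\lambda)+C_0\sigma^d$. Apply Lemma 9 to $F=R\psi(Ax)/p$ with $L=M/c_1$, and write $D=ES$. Then $D\le C\xi$. The event

$$
\Omega=\{S\le D+\delta\}
$$

fails with probability at most $\exp\{-n\delta^2c_1^2/(2M^2)\}$.

Put

$$
\tau'=\tau-\delta-D-2MC_*\sigma^{-\alpha d}/\eta.
$$

By (7), $\tau'\ge\tau-2\delta_0$, so Lemma 8 supplies a function $\tilde f$. The population ramp risk $E[R\psi(Af)/p]$ equals $\tau'$ at $f=f^\circ_{\tau'}$, and it is $(2M/\eta)$-Lipschitz in $f$ for the $L_1(P)$ norm. At $\tilde f$ it is therefore at most $\tau-\delta-D$.

On $\Omega$, it follows that $\tilde f$ is feasible for (6). Its empirical hinge loss is at most $4M/c_1$, so comparison of the objectives gives $\|\hat f\|_{\mathcal G}\le B$. The ramp dominates the indicator and $\hat f$ is feasible. Hence, on $\Omega$,

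$$
\mathcal R(\hat f)\le\tau+D+\delta. \tag{11}
$$

This proves (a).

#### A.2.4 Proof of the value bound

**Step 1: separating the stages.** Apply (1) with $f_t=2\mathbb I_{\mathcal B}-1$ for a measurable set $\mathcal B$, then with $f_t=-1$, and subtract. This gives

$$
E^f[\delta_{R_t}(H_t)\mathbb I_{\mathcal B}(H_t)]=E[\delta_{R_t}(H_t)\mathbb I_{\mathcal B}(H_t)].
$$

The law of $H_t$ under $f$ does not involve $f_t$ and has a density with respect to its trial law. Since $\delta_{R_t}\neq0$ almost surely, this density equals 1.

Apply this to $H_{t+1}$, which includes $H_t$, with $f_t\equiv1$ and with $f_t\equiv-1$. We find that $H_{t+1}$ is independent of $A_t$ given $H_t$. By the conditional independence in Section 2.1, the same holds for all later data. In particular, $\delta_{Q_t}=\delta_{Y_t}$, and

$$
\mathcal V(\hat f)-\mathcal V(g^*)=\sum_t\{G_t(\hat\pi_t)-G_t(\pi_t^*)\},\qquad \hat\pi_t=\mathbb I(\operatorname{sign}\hat f_t=b_t).
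$$

Each summand is at most $2M$ in absolute value. We may therefore fix a stage and assume $e\le1$. Then $\lambda\sigma^d\le1$, $B^2\le C/\lambda$ and $\eta^{-1}\le\sigma^{\alpha d}$.

**Step 2: the deviations.** Choose $\nu'\in(0,2)$ and $\theta'>0$ with $\theta'+\alpha\nu'\le(1-\nu/2)(1+\theta)$. Lemma 9 with these exponents, together with $\sigma^d\le\lambda^{-1}$, gives

$$
\begin{aligned}
D&\le Cn^{-1/2}\sigma^{(1-\nu'/2)(1+\theta')d/2}\,\lambda^{-\nu'/4}\,\sigma^{\alpha d\nu'/2}\\
&\le Cn^{-1/2}\lambda^{-1/2}\sigma^{(\theta'+\alpha\nu')d/2}\le Ce.
\end{aligned}
$$

Next apply Lemma 9 twice, with its parameter $\eta$ equal to 1. The first application is to $F=YA\bar x/p$, whose mean at $x=f(H)$ is $E[\delta_Q\bar f]$. The second is to $F=NA\bar x/p$, conditionally on all the $H_i$ and all later-stage data. By Step 1, this conditioning fixes the $N_i$ and leaves the $A_i$ independent, with $A_i/p_i$ of mean zero.

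Use the deviation $2L\kappa/\sqrt n$ in both tail bounds. Outside an event of probability at most $2\exp(-2\kappa^2)\le\exp(-\kappa^2)$,

$$
\sup_{\|f\|_{\mathcal G}\le B}\big|\mathbb P_n[(Y+N)A\bar f/p]-E[\delta_Q\bar f]\big|\le Cn^{-1/2}\kappa B^{\nu/2}\le Ce. \tag{12}
$$

**Step 3: the comparison.** For $v\ge\tau_{\min}$, let $\Gamma(v)=\sup\{G(\pi):\rho(\pi)\le v\}$. This function is nondecreasing and takes values in $[0,2M]$. It is concave because randomized rules can be mixed. Every chord with an endpoint at $\tau$ thus has slope at most that of the chord from $\tau_{\min}$ to $\tau$. Since $\tau-\tau_{\min}\ge2\delta_0$,

$$
|\Gamma(v)-\Gamma(\tau)|\le M|v-\tau|/\delta_0. \tag{13}
$$

Work on the event that $\Omega$ and (12) both hold, which has probability at least $1-\beta$. Expectations below treat $\hat f$ as fixed. The optimality of $\hat f$, the feasibility of $\tilde f$ and the first inequality in (8) give

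$$
\mathbb P_n\big[(Y+N)A(\tilde f-\overline{\hat f}\,)/p\big]\le\lambda\|\tilde f\|_{\mathcal G}^2\le C_0\lambda\sigma^d.
$$

By (12), $E[\delta_Q\overline{\hat f}\,]\ge E[\delta_Q\tilde f]-Ce$. Also $\hat\pi\ge b\overline{\hat f}$ pointwise. With Lemma 8 and (10), we obtain

$$
G(\hat\pi)\ge E[\delta_Q\overline{\hat f}\,]\ge E[\delta_Qf^\circ_{\tau'}]-Ce\ge\Gamma(\tau')-2M\eta-Ce.
$$

In the other direction, (11) gives $G(\hat\pi)\le\Gamma(\tau+D+\delta)$. Both $\tau'$ and $\tau+D+\delta$ lie within $Ce$ of $\tau$, and $\Gamma(\tau)=G(\pi^*)$. Hence (13) yields $|G(\hat\pi)-G(\pi^*)|\le C'e$. A union bound over the stages proves (b). ∎
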